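\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bbox}{\overline{\square}}
\newcommand{\dP}{d_{\mathrm P}}
\newcommand{\dKF}{d_{\mathrm{KF}}}

\title{Box distance between pyramids via optimal transport}
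\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nakajima expressed the box distance between two metric measure spaces as a minimum over transport plans. We extend this formula to Gromov's compactification, the space of pyramids. Each pyramid is assigned one extended metric measure space, and the formula holds, with an optimal plan, for all pairs at once. It follows that the box distance extends to a complete geodesic metric on the space of pyramids. The assigned spaces can be taken metrizable for countably many pyramids, but not for all pyramids together.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Gromov \cite{Gr} introduced the box distance $\square$ on the set $\cX$ of isomorphism classes of metric measure spaces (mm-spaces). He also introduced a compactification $\Pi$ of $\cX$, whose points are called pyramids. Pyramids describe the limits of sequences of unbounded dimension, such as the spheres $S^n(\sqrt n)$, and an mm-space $X$ corresponds to a pyramid $\cP_X$. Nakajima \cite[Theorem 1.1]{N} proved that
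\begin{equation}\label{eq:N}
\square(X,Y)=\min_{\pi,S}\max\{1-\pi(S),\dis S\}
\end{equation}
for mm-spaces $X$ and $Y$. Here $\pi$ is a transport plan between their measures, $S\subset X\times Y$ is closed, and $\dis S$ is the distortion of $S$.

We extend \eqref{eq:N} from $\cX$ to the whole of $\Pi$. On the left-hand side we put
\begin{equation}\label{eq:def}
\bbox(\cP,\cQ):=\inf\Bigl\{\liminf_{n\to\infty}\square(X_n,Y_n)\Bigm| X_n,Y_n\in\cX,\ \cP_{X_n}\to\cP,\ \cP_{Y_n}\to\cQ\Bigr\},
\end{equation}
where the arrows denote weak convergence of pyramids. On the right-hand side we use extended mm-spaces (emm-spaces). Such a space has a topology, a Radon probability measure, and a distance which may be infinite and nonseparable; the Wiener space is an example. An emm-space $X$ also has a pyramid $\cP_X$, which it is said to \emph{represent}. The definitions are in Section \ref{sec:pre}.

\begin{thm}\label{thm:main}
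Let $\Lambda$ be any set of pyramids, for instance $\Lambda=\Pi$. One can choose an emm-space $X_\cP$ representing $\cP$ for each $\cP\in\Lambda$ so that
\begin{equation}\label{eq:main}
\bbox(\cP,\cQ)=\min_{\pi,S}\max\{1-\pi(S),\dis S\}\qquad\text{for all }\cP,\cQ\in\Lambda,
\end{equation}
the minimum being over the transport plans $\pi$ between $X_\cP$ and $X_\cQ$ and the closed sets $S\subset X_\cP\times X_\cQ$. The choice can be made with the following properties.
\begin{enumerate}
\item If $\cP=\cP_X$ for an mm-space $X$, then $X_\cP=X$.
\item All the other $X_\cP$ are compact, and they are metrizable if $\Lambda$ is countable.
\end{enumerate}
\end{thm}

By (1), the theorem contains \eqref{eq:N}. The space $X_\cP$ does not depend on $\cQ$, and this is the main difficulty. A pyramid may have many nonisomorphic representatives, and the minimum need not exist for arbitrary ones (Example \ref{ex:rot}). The countability assumption in (2) cannot be dropped either.

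\begin{thm}\label{thm:sharp}
There is a pyramid $\cP$ with the following property. If $X$ represents $\cP$ and $L^2(m_X)$ is separable, in particular if $X$ is metrizable, then there is a pyramid $\cQ$ such that
\[
\inf_{\pi,S}\max\{1-\pi(S),\dis S\}>\bbox(\cP,\cQ)
\]
for every representative $Y$ of $\cQ$, where $\pi$ and $S$ are taken on $X\times Y$.
\end{thm}

On the other hand, no choice is needed for concentrated spaces (Theorem \ref{thm:conc}).

The right-hand side of \eqref{eq:N} has been used to define box distances for spaces with group actions \cite{NS} and for geometric data sets \cite{Y}. In those works the underlying distance is separable. The closest work beyond the separable case is by Gigli, Suzuki and Vincini \cite{GSV}. They proved that every pyramid is represented by an emm-space, and that the representative is unique for concentrated pyramids but not in general. They also extended the observable distance to concentrated emm-spaces. Theorem \ref{thm:main} refines their representation theorem by making the representatives optimal for the box distance. We know of no earlier version of \eqref{eq:N} for general pyramids.

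Nakajima used \eqref{eq:N} to reprove that $\square$ is a metric. Theorem \ref{thm:main} has the corresponding application.

\begin{thm}\label{thm:metric}
The function $\bbox$ is a complete geodesic metric on $\Pi$. It is lower semicontinuous for the weak topology, and $\bbox(\cP_X,\cP_Y)=\square(X,Y)$ for all mm-spaces $X$ and $Y$.
\end{thm}

The triangle inequality is not a formal consequence of \eqref{eq:def}, since two sequences with the same weak limit may stay far apart in the box distance. On $\cX$, the geodesic property is due to Kazukawa, Nakajima and Shioya \cite{KNS}. We also obtain a dual formula for $\bbox$ (Corollary \ref{cor:dual}).

The proof of Theorem \ref{thm:main} has three steps. Section \ref{sec:pair} treats one pair of pyramids by compactness. Section \ref{sec:same} shows that two representatives of one pyramid have a transport plan under which each is a limit of $1$-Lipschitz images of the other. The tool is the minimal idempotent of the Jacobs--de Leeuw--Glicksberg theory \cite[Chapter 16]{EFHN}. Section \ref{sec:main} then enlarges all representatives together, without changing their pyramids, by a chain construction of the kind used for Robinson's consistency theorem in model theory.

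\section{Preliminaries}\label{sec:pre}

\subsection{Box distance and pyramids}
Our references are \cite{Gr,Sh}. An \emph{mm-space} $X$ is a complete separable metric space $(X,d_X)$ with a Borel probability measure $m_X$. We write $Y\prec X$ if a $1$-Lipschitz map from the support of $m_X$ to $Y$ pushes $m_X$ to $m_Y$. The Prohorov and Ky Fan metrics are denoted by $\dP$ and $\dKF$. Of \eqref{eq:N} we use only the version with an infimum \cite[Proposition 4.4]{N}, which may be taken as the definition of $\square$. In that version $S$ may be assumed compact.

\begin{dfn}[Pyramid]
A \emph{pyramid} is a nonempty $\square$-closed set $\cP\subset\cX$ such that $Y\prec X\in\cP$ implies $Y\in\cP$, and any two elements of $\cP$ have a common $\prec$-upper bound in $\cP$. Pyramids $\cP_n$ \emph{converge weakly} to a closed set $\cP$ if $\square(Z,\cP_n)\to0$ for $Z\in\cP$ and $\liminf_n\square(Z,\cP_n)>0$ for $Z\notin\cP$.
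\end{dfn}

\begin{thm}[{\cite[Chapters 4, 6 and 7]{Sh}}]\label{thm:facts}\leavevmode
\begin{enumerate}
\item $(\cX,\square)$ is a separable metric space and $\square\le1$. For two measures on one complete separable metric space $Z$ we have $\square((Z,\mu),(Z,\nu))\le2\dP(\mu,\nu)$.
\item For an mm-space $X$, the set $\cP_X:=\{Y\in\cX\mid Y\prec X\}$ is a pyramid, and it determines $X$ up to isomorphism.
\item A weak limit of pyramids is a pyramid. Weak convergence comes from a compact metrizable topology on $\Pi$, in which the $\cP_X$ are dense.
\end{enumerate}
\end{thm}

By (3) and a diagonal argument, $\bbox$ is lower semicontinuous and the infimum in \eqref{eq:def} is attained by some pair of sequences.

\subsection{Extended mm-spaces and families}
The following is essentially the setting of \cite{AES}.

\begin{dfn}[emm-space]
Let $X$ be a Hausdorff space with a Radon probability measure $m_X$ and a metric $d_X$ with values in $[0,\infty]$. Let $L(X)$ be the set of bounded continuous functions on $X$ which are $1$-Lipschitz for $d_X$. A family $e=(e_i)$ in $L(X)$ is \emph{defining} if
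\[
d_X(x,x')=\sup_i|e_i(x)-e_i(x')|\qquad(x,x'\in X).
\]
We call $X$ an \emph{emm-space} if it has a defining family.
\end{dfn}

The words compact, closed and metrizable refer to the topology of $X$, not to $d_X$. Every mm-space is an emm-space with a countable defining family. A \emph{transport plan} between emm-spaces $X$ and $Y$ is a Radon measure on $X\times Y$ with marginals $m_X$ and $m_Y$. The \emph{distortion} $\dis S$ of $S\subset X\times Y$ is the least $r\in[0,\infty]$ such that
\[
d_X(x,x')\le d_Y(y,y')+r,\qquad d_Y(y,y')\le d_X(x,x')+r
\]
for all $(x,y),(x',y')\in S$.

\begin{dfn}[Family]
A \emph{family} $f=(f_i)_{i\in I}$ consists of real random variables on one probability space, with specified bounds $|f_i|\le R_i<\infty$. The set $I$ is arbitrary, and $f_J:=(f_i)_{i\in J}$ for $J\subset I$. The \emph{law} $\mu_f$ is the unique Radon measure on the compact cube $\prod_i[-R_i,R_i]$ which has the same finite-dimensional distributions as $f$. We denote by $[f]$ this cube with the product topology, the measure $\mu_f$ and the distance $\|x-x'\|:=\sup_i|x_i-x'_i|$. We denote by $L(f)$ the set of random variables $\Phi(f_J)$, where $J$ is finite and $\Phi\colon(\R^J,\|\cdot\|)\to\R$ is $1$-Lipschitz.
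\end{dfn}

By the Riesz and Stone--Weierstrass theorems, every consistent system of finite-dimensional distributions on a cube comes from a law. The laws with given bounds form a compact space under convergence of finite-dimensional distributions, which we call convergence in law. Only the laws of families matter below. When we give the joint law of several families, we regard them as defined on one probability space.

The space $[f]$ is an emm-space, and it is an mm-space if $I$ is finite. Put
\[
\cP(f):=\text{the $\square$-closure of }\bigcup_{J\subset I\text{ finite}}\cP_{[f_J]}.
\]
Since $\cX$ is separable, $\cP(f)$ is the weak limit of $\cP_{[f_{J_n}]}$ for some increasing sequence of finite sets $J_n$. Hence it is a pyramid. We have $[u]\in\cP(f)$ for each finite family $u$ in $L(f)$. By Theorem \ref{thm:facts}(1), convergence in law of finite families $u$ implies box convergence of the spaces $[u]$.

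For an emm-space $X$, we regard $L(X)$ as a family on $(X,m_X)$ and put $\cP_X:=\cP(L(X))$. Lemma \ref{lem:gen} shows that this agrees with the earlier notation.

\section{Optimal transport for one pair of pyramids}\label{sec:pair}

In this section we prove one inequality in \eqref{eq:main} for arbitrary representatives, and we construct optimal representatives for a single pair. We start with a version of McShane's extension argument; for mm-spaces, compare \cite[Lemma 1.2]{Y}.

\begin{lem}\label{lem:transfer}
Let $X$ and $Y$ be emm-spaces and let $e$ be a defining family of $Y$. Let $C\subset X\times Y$ be compact and $r>\dis C$. For every $\varphi\in L(X)$ there is $\psi\in L(e)$ with $\sup|\psi|\le\sup|\varphi|$ and $|\varphi(x)-\psi(y)|\le r/2$ for $(x,y)\in C$.
\end{lem}

\begin{proof}
We may assume $C\ne\emptyset$. For $(x,y),(x',y')\in C$ there is an index $i$ with
\[
|\varphi(x)-\varphi(x')|<|e_i(y)-e_i(y')|+r.
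\]
This condition is open, so a finite set $J$ of indices serves for all of $C\times C$. The function
\[
\Phi(z):=\inf_{(x',y')\in C}\bigl(\varphi(x')+\|z-e_J(y')\|\bigr)+\frac r2
\]
is $1$-Lipschitz, and $\varphi(x)-r/2\le\Phi(e_J(y))\le\varphi(x)+r/2$ on $C$. Truncate $\Phi(e_J)$ at $\pm\sup|\varphi|$.
\end{proof}

We say that $\psi$ is obtained by \emph{transferring $\varphi$ along $C$}.

\begin{lem}\label{lem:gen}\leavevmode
\begin{enumerate}
\item If $e$ is a defining family of an emm-space $X$, then $\cP_X=\cP(e)$. In particular, $[f]$ represents $\cP(f)$.
\item An mm-space $X$ is a box limit of spaces $[u]$, with $u$ a finite family in $L(X)$. Hence $\cP(L(X))=\{Y\in\cX\mid Y\prec X\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Transfer along compact subsets of the diagonal of almost full measure. This shows that every $\varphi\in L(X)$ is a limit in measure of elements of $L(e)$. Thus $[u]\in\cP(e)$ for every finite family $u$ in $L(X)$. The other inclusion is clear.

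(2) Take $\delta>0$ and a compact set $C$ with $m_X(C)>1-\delta$. By compactness there is a finite family $u$ in $L(X)$ with $d_X(x,x')<\|u(x)-u(x')\|+\delta$ on $C\times C$. The graph of $u$ over $C$ gives $\square(X,[u])\le\delta$. Since $[u]\prec X$ for all such $u$, the second claim follows.
\end{proof}

\begin{rem}
By Lusin's theorem, the proof of (1) also approximates every bounded measurable function that is $1$-Lipschitz on a set of full measure. So $\cP_X$ is the closure of the set of mm-spaces dominated by $X$, as in \cite{GSV}.
\end{rem}

\begin{lem}\label{lem:real}
Let $u$ be a finite family.
\begin{enumerate}
\item If $X_n$ are mm-spaces with $\cP_{X_n}\to\cP$ and $[u]\in\cP$, then $u$ is the limit in law of families $u^n$ in $L(X_n)$ with the same bounds as $u$.
\item If $[u]\in\cP(f)$, then $u$ is a limit in law of families in $L(f)$ with the same bounds as $u$.
\end{enumerate}
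\end{lem}

\begin{proof}
(1) Take $Z_n\prec X_n$ with $\square([u],Z_n)<r_n\to0$. There are a transport plan and a compact set in $[u]\times Z_n$ of mass greater than $1-r_n$ and distortion less than $r_n$. Transferring the coordinate functions of $[u]$ gives a family in $L(Z_n)$ whose law is within Prohorov distance $r_n$ of $\mu_u$. Compose it with the map witnessing $Z_n\prec X_n$, and extend from the support by McShane's theorem.

(2) Apply (1) to $X_n=[f_{J_n}]$, where $\cP_{[f_{J_n}]}\to\cP(f)$.
\end{proof}

\begin{dfn}[Close families]
Two jointly distributed families $f$ and $g$ with the same index set are \emph{$\ep$-close} if
\[
\PP(\|f_J-g_J\|\le\ep/2)\ge1-\ep\qquad\text{for every finite }J.
\]
\end{dfn}

By the portmanteau theorem, a limit in law of $\ep_\alpha$-close pairs is $\ep$-close if $\ep_\alpha\to\ep$. Suppose that $f$ and $g$ are $\ep$-close. Their joint law $\pi$ is a transport plan between $[f]$ and $[g]$, and the closed set $S:=\{(x,y)\mid\|x-y\|\le\ep/2\}$ satisfies
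\begin{equation}\label{eq:close}
\max\{1-\pi(S),\dis S\}\le\ep.
\end{equation}
Indeed, $\pi$ is Radon and $S$ is the intersection of the downward directed closed sets $\{\|x_J-y_J\|\le\ep/2\}$.

\begin{prop}\label{prop:lower}
For emm-spaces $X$ and $Y$, a transport plan $\pi$ between them and a Borel set $S\subset X\times Y$, we have
\[
\bbox(\cP_X,\cP_Y)\le\max\{1-\pi(S),\dis S\}.
\]
In particular, $\bbox(\cP(f),\cP(g))\le\ep$ if $f$ and $g$ are $\ep$-close.
\end{prop}

\begin{proof}
Let $r$ exceed the right-hand side, and take a compact $C\subset S$ with $\pi(C)>1-r$. Choose finite families $u^n$ in $L(X)$ and $v^n$ in $L(Y)$ with $\cP_{[u^n]}\to\cP_X$ and $\cP_{[v^n]}\to\cP_Y$. Transfer them along $C$ to families $\tilde u^n$ in $L(Y)$ and $\tilde v^n$ in $L(X)$. Put $X_n:=[(u^n,\tilde v^n)]$ and $Y_n:=[(\tilde u^n,v^n)]$. Since $\cP_{[u^n]}\subset\cP_{X_n}\subset\cP_X$, we have $\cP_{X_n}\to\cP_X$. Likewise $\cP_{Y_n}\to\cP_Y$. The families $(u^n,\tilde v^n)$ and $(\tilde u^n,v^n)$ are $r$-close under $\pi$, so $\square(X_n,Y_n)\le r$ by \eqref{eq:close}. The last claim follows from \eqref{eq:close} and Lemma \ref{lem:gen}(1).
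\end{proof}

\begin{prop}\label{prop:pair}
For any pyramids $\cP$ and $\cQ$ there are countable $\bbox(\cP,\cQ)$-close families $f$ and $g$ with $\cP(f)=\cP$ and $\cP(g)=\cQ$.
\end{prop}

\begin{proof}
Put $\ep:=\bbox(\cP,\cQ)$. Choose mm-spaces with $\cP_{X_n}\to\cP$, $\cP_{Y_n}\to\cQ$ and $\square(X_n,Y_n)<\ep_n\to\ep$. Take transport plans $\pi_n$ and compact sets $C_n\subset X_n\times Y_n$ with $\max\{1-\pi_n(C_n),\dis C_n\}<\ep_n$.

By Lemma \ref{lem:gen}(2), there are finite families $u^k$ and $v^k$, $k\ge1$, such that the $[u^k]$ form a dense subset of $\cP$ and the $[v^k]$ form a dense subset of $\cQ$. By Lemma \ref{lem:real}(1), they are limits in law of families $u^{k,n}$ in $L(X_n)$ and $v^{k,n}$ in $L(Y_n)$, with bounds independent of $n$. Transfer these along $C_n$ to $\tilde u^{k,n}$ and $\tilde v^{k,n}$. The families
\[
f^n:=(u^{k,n},\tilde v^{k,n})_{k\ge1},\qquad g^n:=(\tilde u^{k,n},v^{k,n})_{k\ge1}
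\]
are $\ep_n$-close under $\pi_n$. A subsequence of $(f^n,g^n)$ converges in law to an $\ep$-close pair $(f,g)$.

For finite $J$, the space $[f_J]$ is a box limit of spaces $[f^n_J]\prec X_n$, so it lies in $\cP$. Thus $\cP(f)\subset\cP$. Equality holds because each $u^k$ has the law of a subfamily of $f$. The same argument gives $\cP(g)=\cQ$.
\end{proof}

\section{Transport plans between representatives of one pyramid}\label{sec:same}

The goal of this section is Proposition \ref{prop:join}, which merges any number of families with the same pyramid. It uses the following relation.

\begin{dfn}
Let $f=(f_i)_{i\in I}$ and $h=(h_j)_{j\in J}$ be jointly distributed. We write $h\lhd f$ if, for all finite $I'\subset I$ and $J'\subset J$, the pair $(f_{I'},h_{J'})$ is a limit in law of pairs $(f_{I'},u)$ with $u\in L(f)^{J'}$.
\end{dfn}

By truncation, $h\lhd f$ holds if and only if there is a net $h^\alpha\in L(f)^J$, with the bounds of $h$, such that $(f,h^\alpha)\to(f,h)$ in law. The relation passes to subfamilies of $h$. For a fixed law of $f$, it is a closed condition on the joint law.

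\begin{lem}\label{lem:basic}\leavevmode
\begin{enumerate}
\item If $h\lhd f$, then $(f,h)\lhd f$ and $\cP((f,h))=\cP(f)$.
\item If $h\lhd f$ and $k\lhd(f,h)$, then $(f,h,k)\lhd f$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The families $(f,h^\alpha)$ lie in $L(f)$. This gives the first claim. It also shows that $[(f_{I'},h_{J'})]$ is a box limit of elements of $\cP(f)$.

(2) Any finite part of $(f,h,k)$ is approximated in law by the corresponding part of $(f,h,\Psi(f,h))$, where the components of $\Psi$ are $1$-Lipschitz functions of finitely many coordinates. For fixed $\Psi$, this is the limit in law of $(f,h^\alpha,\Psi(f,h^\alpha))$. The latter family lies in $L(f)$, because the norm is the supremum norm. Hence $(h,k)\lhd f$, and we apply (1).
\end{proof}

Below, $u,v,w$ denote continuous functions of finitely many coordinates on the relevant cubes. They are dense in $L^2$ of any law, and integrals of their products determine joint laws.

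\begin{lem}\label{lem:glue}
Suppose that laws of $(f,h)$ and $(f,k)$ are given, with the same law of $f$, and that $k\lhd f$. Then there is a unique law of $(f,h,k)$ satisfying
\begin{equation}\label{eq:glue}
\E[u(f)v(h)w(k)]=\int u\,\E[v(h)\mid f]\,\E[w(k)\mid f]\,d\mu_f.
\end{equation}
It extends both given laws, and $k\lhd(f,h)$. If also $h\lhd f$, then $h\lhd(f,k)$.
\end{lem}

\begin{proof}
Take a net $k^\alpha$ in $L(f)$ with $(f,k^\alpha)\to(f,k)$. The net $w(k^\alpha)$ is bounded in $L^2(\mu_f)$, and $\E[u(f)w(k^\alpha)]\to\E[u(f)w(k)]$ for every $u$. Hence it converges weakly to $\E[w(k)\mid f]$. Therefore
\[
\E[u(f)v(h)w(k^\alpha)]=\int u\,\E[v(h)\mid f]\,w(k^\alpha)\,d\mu_f
\]
converges to the right-hand side of \eqref{eq:glue}. By compactness, $(f,h,k^\alpha)$ converges in law, and the limit satisfies \eqref{eq:glue} and $k\lhd(f,h)$. Taking $v=1$ or $w=1$ recovers the given laws. The last claim holds because \eqref{eq:glue} is symmetric in $h$ and $k$.
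\end{proof}

\begin{lem}\label{lem:lift}
Suppose that laws of $(f,g)$ and $(f,h)$ are given, with the same law of $f$. Assume that $f$ and $g$ are $\ep$-close and that $h\lhd f$. Then both laws extend to a law of $(f,h,g,k)$ such that $(f,h)$ and $(g,k)$ are $\ep$-close and $k\lhd g$.
\end{lem}

\begin{proof}
Take $h^\alpha_j=\Phi_j^\alpha(f)$ with $(f,h^\alpha)\to(f,h)$. Here $\Phi_j^\alpha$ is $1$-Lipschitz, depends on finitely many coordinates, and may be assumed to obey the bound of $h_j$ everywhere. Put $k_j^\alpha:=\Phi_j^\alpha(g)$. Then $(f,h^\alpha)$ and $(g,k^\alpha)$ are $\ep$-close. The limit in law of any convergent subnet of $(f,h^\alpha,g,k^\alpha)$ has the required properties.
\end{proof}

The next lemma is the key step. It is easy to find one plan with $g\lhd f$ and another with $f\lhd g$, but we need a single plan with both properties.

\begin{lem}\label{lem:sym}
If $\cP(f)=\cP(g)$, then $f$ and $g$ have a joint law under which $g\lhd f$ and $f\lhd g$.
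\end{lem}

\begin{proof}
Put $\mu_1:=\mu_f$, $\mu_2:=\mu_g$ and $H_a:=L^2(\mu_a)$. For $a,b\in\{1,2\}$, consider the joint laws of pairs $(x,y)$ with marginals $\mu_a,\mu_b$ and $y\lhd x$. They form a compact set. This set is nonempty. Indeed, by Lemma \ref{lem:real}(2) there is a net $y^\alpha$ in $L(x)$, with the bounds of $y$, whose laws tend to $\mu_b$, and we may take a cluster point of the laws of $(x,y^\alpha)$.

Each such law defines a contraction $T\colon H_b\to H_a$ by
\[
\langle u,Tv\rangle=\E[u(x)v(y)].
\]
The operator determines the law, and it depends continuously on the law in the weak operator topology. So the set $\cS_{ab}$ of these operators is nonempty and compact. Moreover,
\[
\cS_{ab}\,\cS_{bc}\subset\cS_{ac}.
\]
To see this, let $T$ come from $(x,y)$ and $T'$ from $(y,z)$, and glue the two laws over $y$ by Lemma \ref{lem:glue}. Then $z\lhd(x,y)$, so $z\lhd x$ by Lemma \ref{lem:basic}(2). By \eqref{eq:glue}, we have $\E[u(x)w(z)]=\langle T^*u,T'w\rangle=\langle u,TT'w\rangle$.

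Thus $\cS_{aa}$ is a compact semigroup with separately continuous multiplication. By Zorn's lemma it has a minimal nonempty closed left ideal $M$. By the Ellis--Numakura lemma, every nonempty compact Hausdorff semigroup with separately continuous multiplication contains an idempotent. Let $E_a\in M$ be one. Being an idempotent contraction, it is an orthogonal projection. For $A\in\cS_{aa}$, the set $\cS_{aa}AE_a$ is a closed left ideal in $M$, so it equals $M$. Hence
\begin{equation}\label{eq:inv}
\text{for every }A\in\cS_{aa}\text{ there is }B\in\cS_{aa}\text{ with }BAE_a=E_a.
\end{equation}

Take $T_0\in\cS_{12}$ and $R_0\in\cS_{21}$, and put $T:=E_1T_0E_2$. By \eqref{eq:inv} there is $B\in\cS_{22}$ with $BR_0T=E_2$. Then $R:=E_2BR_0E_1\in\cS_{21}$ satisfies $RT=E_2$, so $R$ maps $\ran E_1$ onto $\ran E_2$. Applying \eqref{eq:inv} to $A=TR$ shows that $R$ is injective on $\ran E_1$. Hence $T$ and $R$ restrict to mutually inverse contractions between $\ran E_2$ and $\ran E_1$, and these restrictions are unitary. Both operators vanish on the orthogonal complements, so $R=T^*$. This means that $T\in\cS_{12}$ and $R\in\cS_{21}$ come from the same joint law of $f$ and $g$.
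\end{proof}

\begin{prop}\label{prop:join}
Let $f^b$, $b\in B$, be families with the same pyramid. They have a joint law under which $F:=(f^b)_{b\in B}$ satisfies $F\lhd f^b$ for every $b\in B$.
\end{prop}

\begin{proof}
For finite $B$ we use induction. Suppose that $F'=(f^b)_{b\ne c}$ has been constructed. By Lemma \ref{lem:basic}(1) we have $\cP(F')=\cP(f^c)$. Lemma \ref{lem:sym} gives a joint law with $F'\lhd f^c$ and $f^c\lhd F'$. Then $F\lhd f^c$ by Lemma \ref{lem:basic}(1), and $F\lhd f^b$ for $b\ne c$ by Lemma \ref{lem:basic}(2).

For general $B$ and finite $B'\subset B$, consider the laws of $F$ with the prescribed marginals such that $(f^b)_{b\in B'}\lhd f^c$ for all $c\in B'$. They form a closed set which decreases as $B'$ grows. It is nonempty, since the remaining families can be added independently. By compactness these sets have a common element.
\end{proof}

\section{Box distance between pyramids via optimal transport}\label{sec:main}

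We now prove Theorem \ref{thm:main}. The main step is the following statement about families.

\begin{prop}\label{prop:chain}
Let $e^a$, $a\in A$, be families, and put $\ep_{ab}:=\bbox(\cP(e^a),\cP(e^b))$. There are families $F^a$ with the following properties.
\begin{enumerate}
\item $F^a$ contains a copy of $e^a$, and $F^a\lhd e^a$. In particular, $\cP(F^a)=\cP(e^a)$.
\item For any $a\ne b$, there are a bijection between the index sets of $F^a$ and $F^b$ and a joint law under which $F^a$ and $F^b$ are $\ep_{ab}$-close.
\end{enumerate}
If $A$ and all $e^a$ are countable, then so are all $F^a$.
\end{prop}

\begin{proof}
We may assume that $A$ has at least two elements. A \emph{system} consists of the following data. For each $a$, there is a law of a family $F^a$, with distinguished subfamilies $f^{ab}$, $b\in A$. For each unordered pair $\{a,b\}$ with $a\ne b$, there are a bijection between the index sets of $f^{ab}$ and $f^{ba}$ and a joint law $\pi_{ab}$ of these two families. We require:
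\begin{itemize}
\item[(i)] $f^{aa}$ has the law of $e^a$;
\item[(ii)] $F^a\lhd f^{ab}$ for all $a,b\in A$;
\item[(iii)] $f^{ab}$ and $f^{ba}$ are $\ep_{ab}$-close under $\pi_{ab}$ for $a\ne b$.
\end{itemize}
No compatibility between different $\pi_{ab}$ is required beyond their marginals. A system exists: choose the pairs $(f^{ab},f^{ba})$ by Proposition \ref{prop:pair}, and for each $a$ apply Proposition \ref{prop:join} to $(f^{ab})_{b\in A}$.

Given an ordered pair $(a,b)$ with $a\ne b$, we enlarge a system as follows. Write
\[
f:=f^{ab},\qquad g:=f^{ba},\qquad F^a=(f,h),\qquad F^b=(g,h').
\]
By Lemma \ref{lem:lift}, $\pi_{ab}$ extends to a law under which $(f,h)$ and $(g,k)$ are $\ep_{ab}$-close and $k\lhd g$. We take this as the new $\pi_{ab}$, with the new subfamilies
\[
f^{ab}:=F^a,\qquad f^{ba}:=(g,k),
\]
where $k$ receives new indices. The new $F^b$ is $(g,h',k)$, with the law obtained from $(g,h')$ and $(g,k)$ by Lemma \ref{lem:glue}. Everything else is unchanged.

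Conditions (i) and (iii) still hold, and so does (ii) for every family other than $F^b$. Lemma \ref{lem:glue} gives
\[
h'\lhd(g,k)\qquad\text{and}\qquad k\lhd(g,h').
\]
The first relation yields (ii) for $f^{ba}$. For $c\ne a$, the second relation and the old relation $(g,h')\lhd f^{bc}$ yield (ii) for $f^{bc}$, by Lemma \ref{lem:basic}(2). So we have a system again.

The union of a chain of such enlargements is a system. Indeed, the laws are consistent, and (ii) and (iii) are tested on finitely many coordinates at a time. These coordinates all occur at one stage, and the sets $L(f^{ab})$ only increase.

Put $\kappa:=\max\{|A|,\aleph_0\}$. Choose a sequence of length $\kappa$ in which every ordered pair of distinct elements of $A$ occurs cofinally often. Perform the corresponding enlargements, taking unions at limit stages and at the end. Each index of the final $F^a$ appears at some stage, and $(a,b)$ is treated at a later stage. Hence $f^{ab}=F^a$ for all $b\ne a$ in the final system, which proves (1) and (2). In the countable case there are countably many steps, each adding countably many indices.
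\end{proof}

To keep the original spaces in Theorem \ref{thm:main}(1), we need two more lemmas.

\begin{lem}\label{lem:mm}
Let $e$ be a defining family of an mm-space $X$, and let $F=(e,h)$ with $h\lhd e$. Then there is a continuous distance-preserving map $\Phi\colon X\to[F]$ with $\Phi_*m_X=\mu_F$.
\end{lem}

\begin{proof}
Take a net $h^\alpha$ in $L(e)\subset L(X)$, with the bounds of $h$, such that $(e,h^\alpha)\to F$ in law. By Tychonoff's theorem, we may assume that every $h_j^\alpha$ converges pointwise to a $1$-Lipschitz function $h^*_j$. By equicontinuity the convergence is uniform on compact sets, and so it holds in measure. Hence $\Phi:=(e,h^*)$ has the law of $F$. It preserves distances because $e$ is defining and the other coordinates are $1$-Lipschitz.
\end{proof}

\begin{lem}\label{lem:pull}
Let $X,Y,K,K'$ be emm-spaces. Let $C_n\subset X$ and $D_n\subset Y$ be increasing sequences of compact sets whose measures tend to $1$. Let $\Phi\colon\bigcup C_n\to K$ and $\Psi\colon\bigcup D_n\to K'$ preserve distances and measures, and be continuous on each $C_n$ and $D_n$, respectively. For any transport plan $\pi$ between $K$ and $K'$ and any closed $S\subset K\times K'$, there are a transport plan $\pi'$ between $X$ and $Y$ and a Borel set $S'$ with
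\[
\pi'(S')=\pi(S),\qquad\dis S'\le\dis S.
\]
If $\Phi$ and $\Psi$ extend to continuous distance-preserving maps on $X$ and $Y$, then $S'$ can be taken closed.
\end{lem}

\begin{proof}
The map $\Phi\times\Psi$ is injective, so it is a homeomorphism from $C_n\times D_n$ onto a compact set. The $\pi$-measure of this set is at least $m_X(C_n)+m_Y(D_n)-1$, which tends to $1$. Pulling back the restrictions of $\pi$ and taking the increasing limit gives a Radon probability measure $\pi'$. For compact $C\subset C_n$ we have $\pi'(C\times Y)=\pi(\Phi(C)\times K')=m_X(C)$, and similarly for $Y$. So $\pi'$ is a transport plan. Let $S'$ be the inverse image of $S$, under the extended maps if they are given.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each $\cP\in\Lambda$ choose a countable family $e^\cP$ with $\cP(e^\cP)=\cP$. If $\cP=\cP_X$ for an mm-space $X$, take a defining family of $X$; otherwise use Proposition \ref{prop:pair}. Let $F^\cP$ be given by Proposition \ref{prop:chain}. Put $X_\cP:=X$ in the first case and $X_\cP:=[F^\cP]$ in the second. These spaces represent the given pyramids and satisfy (1) and (2).

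For $\cP\ne\cQ$, Proposition \ref{prop:chain}(2) and \eqref{eq:close} give a transport plan $\pi$ and a closed set $S\subset[F^\cP]\times[F^\cQ]$ with
\[
\max\{1-\pi(S),\dis S\}\le\bbox(\cP,\cQ).
\]
By Lemmas \ref{lem:mm} and \ref{lem:pull}, the same holds on $X_\cP\times X_\cQ$. For $\cP=\cQ$ we use the diagonal. Proposition \ref{prop:lower} gives the opposite inequality for all $\pi$ and $S$.
\end{proof}

The assumption of the next theorem is the compactness property of the concentrated spaces of \cite{GSV}. They are shown there to form the completion of $\cX$ for the observable distance. An example is $\prod_nS^n(1)$.

\begin{thm}\label{thm:conc}
Let $X$ and $Y$ be emm-spaces with Polish topologies. Assume that every uniformly bounded sequence in $L(X)$ or in $L(Y)$ has a subsequence converging in measure. Then
\[
\bbox(\cP_X,\cP_Y)=\min_{\pi,S}\max\{1-\pi(S),\dis S\},
\]
with $\pi$ a transport plan between $X$ and $Y$ and $S\subset X\times Y$ a Borel set.
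\end{thm}

\begin{proof}
For rational $r$, the set $\{d_X>r\}$ is covered by countably many of the open sets $\{(x,x')\mid|\varphi(x)-\varphi(x')|>r\}$, $\varphi\in L(X)$. So $X$ has a countable defining family $e$, and so does $Y$. Apply Proposition \ref{prop:chain} to these two families, and let $F=(e,h)$ be the countable family obtained for $X$.

There is a sequence $h^n$ in $L(X)$, with the bounds of $h$, such that $(e,h^n)\to F$ in law. After passing to a subsequence, every coordinate of $h^n$ converges almost everywhere. By Egorov's theorem there are increasing compact sets, with measures tending to $1$, on each of which every coordinate converges uniformly. On their union, $\Phi:=(e,\lim h^n)$ satisfies the assumptions of Lemma \ref{lem:pull} with $K=[F]$. Do the same for $Y$, and conclude by \eqref{eq:close}, Lemma \ref{lem:pull} and Proposition \ref{prop:lower}.
\end{proof}

\section{The choice of representatives}

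In this section we show that the restrictions in Theorem \ref{thm:main} are needed. First, optimal plans need not exist between given emm-spaces, even compact metrizable ones.

\begin{ex}\label{ex:rot}
For irrational $\alpha$, let $X_\alpha$ be the circle $\R/\mathbb Z$ with Lebesgue measure. For $x\ne x'$ put $d(x,x'):=1$ if $x-x'=\pm\alpha$, and $d(x,x'):=2$ otherwise. Continuous functions with values in $[0,1]$ are $1$-Lipschitz. If $d(x,x')=2$, so is the difference of two such functions supported close enough to $x$ and $x'$, respectively. Thus $X_\alpha$ is an emm-space.

Let $\beta\ne\pm\alpha$ in $\R/\mathbb Z$ be irrational. By Rokhlin's lemma, the rotations by $\alpha$ and $\beta$ have towers of height $N$ and measure $1-1/N$. Match the bases by a measure isomorphism and extend it along the towers. The resulting map preserves distances away from the top and bottom levels. Hence the infimum of $\max\{1-\pi(S),\dis S\}$ for $X_\alpha$ and $X_\beta$ is $0$. A closed set attaining it would be the graph of a homeomorphism preserving both the measure and the distance. Such a map has the form $x\mapsto\pm x+c$, which forces $\beta=\pm\alpha$. So the infimum is not attained.
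\end{ex}

We turn to Theorem \ref{thm:sharp}. For $t\subset\{2,3,\dots\}$, take the ray with vertices $0,1,2,\dots$ and attach a pendant edge at every $n\in t$. Let $G_t$ be the disjoint union of this tree and a countably infinite complete graph. Denote the edge $\{0,1\}$ by $o$. Let $\xi=(\xi_p)$ be independent standard Gaussian variables indexed by the vertices. For an edge $e=\{p,q\}$ put
\[
\xi_e:=(\xi_p+\xi_q)/\sqrt2=\langle a_e,\xi\rangle,\qquad|a_e|=1.
\]
For $c\in[1,2]$, put $c_o:=c$ and $c_e:=1$ for $e\ne o$. Let $Z_{t,c}$ be the product of copies of $\R$ indexed by the edges, with the supremum distance and the law of $(c_e\xi_e)_e$. The truncated coordinates form a defining family. Let $\cC_{t,c}$ be the set of functions in $L(Z_{t,c})$ which depend on finitely many coordinates.

Every finite graph is a subgraph of $G_t$, so $\cP:=\cP_{Z_{t,1}}$ does not depend on $t$. Put $\cQ_{t,c}:=\cP_{Z_{t,c}}$. Couple $Z_{t,1}$ and $Z_{t,c}$ through $\xi$, and restrict to $|\xi_o|\le(c-1)^{-1/2}$. Proposition \ref{prop:lower} gives
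\begin{equation}\label{eq:near}
\bbox(\cP,\cQ_{t,c})\le2\sqrt{c-1}.
\end{equation}

The next lemma is a variant of the standard stability argument for the Gaussian Poincar\'e inequality.

\begin{lem}\label{lem:rigid}
For $\varphi\in\cC_{t,c}$ there are an edge $e$ and a sign such that
\[
\|\varphi-\E\varphi\mp c_e\xi_e\|_{L^2}^2\le3(c^2-\Var\varphi).
\]
\end{lem}

\begin{proof}
Regard $\varphi$ as a function of finitely many $\xi_p$. It is $1$-Lipschitz for the seminorm $\max_e|\langle c_ea_e,\cdot\rangle|$, with $e$ in a finite set. So $\nabla\varphi$ lies almost everywhere in the convex hull of the vectors $\pm c_ea_e$, and so does $b:=\E\nabla\varphi$. The Hermite expansion gives $\varphi-\E\varphi=\langle b,\xi\rangle+\rho$, where $\rho$ is orthogonal to affine functions and
\[
|b|^2+\|\rho\|^2=\Var\varphi,\qquad|b|^2+2\|\rho\|^2\le\E|\nabla\varphi|^2\le c^2.
\]
With $\eta:=c^2-\Var\varphi$, we get $\|\rho\|^2\le\eta$ and $|b|^2\ge c^2-2\eta$. Write $b=\sum\lambda_jz_j$ as a convex combination of vectors $\pm c_ea_e$. Then $\sum\lambda_j|z_j-b|^2\le c^2-|b|^2\le2\eta$, so $|z_j-b|^2\le2\eta$ for some $j$.
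\end{proof}

Variance is lower semicontinuous under convergence in law. So the lemma has the following consequences for $\varphi\in\cC_{t,c}$, uniformly in $t$.
\begin{itemize}
\item[(a)] As $c\to1$ and the law of $\varphi$ tends to $N(0,1)$, the Ky Fan distance from $\varphi$ to the set $\{\pm\xi_e\}_e$ tends to $0$.
\item[(b)] For each $c>1$ there is $\delta_c\in(0,c-1)$ such that, if the law of $\varphi$ is at Prohorov distance less than $\delta_c$ from $N(0,c^2)$, then $\dKF(\varphi,\pm c\xi_o)<c-1$ for one of the signs.
\end{itemize}
In both cases $\E\varphi$ tends to $0$, because $\varphi$ and $\varphi-\E\varphi$ have the same limit law. In (b) the edge must be $o$, because the other coordinates have variance $1<c^2$. We call a function on any probability space a \emph{root} if its law is at Prohorov distance less than $\delta_c$ from $N(0,c^2)$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
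Let $X$ represent $\cP$, with $L^2(m_X)$ separable, and suppose that no $\cQ_{t,c}$ has the asserted property. Fix $c>1$. By \eqref{eq:near}, for every $t$ there are a representative $Y_t$ of $\cQ_{t,c}$, a transport plan $\pi_t$ and a compact set $C_t\subset X\times Y_t$ with
\[
\max\{1-\pi_t(C_t),\dis C_t\}<3\sqrt{c-1}.
\]
We derive a contradiction for $c$ close to $1$. We write $\varphi\approx\psi$ if the Ky Fan distance, for the measure or plan at hand, is bounded by a function of $c$ alone which tends to $0$ as $c\to1$. We use $\approx$ in the same way for the Prohorov distance between laws. Transfer along $C_t$, in either direction, takes a function $\varphi$ to a function $\psi\approx\varphi$.

By Lemmas \ref{lem:gen}(1) and \ref{lem:real}(2), the laws of finite families in $L(Y_t)$ and in $\cC_{t,c}$ have the same closure. Hence $L(Y_t)$ contains a root $u_t$. If $u\in L(Y_t)$ is another root, approximate the law of $(u,u_t)$ by pairs of roots in $\cC_{t,c}$. By (b), we get $u\approx\pm u_t$. Transfer $u_t$ to $w_t\in L(X)$. There are uncountably many sets $t$, so separability gives $s\ne t$ with $w_s\approx w_t$. By symmetry we may assume that there is $n\in t\setminus s$.

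Let $H$ consist of the edges $\{0,1\},\dots,\{n,n+1\}$ of $G_t$ and the pendant edge at $n$. Choose $(\psi_e)_{e\in H}$ in $L(Y_t)$ whose law is at Prohorov distance less than $\delta_c$ from that of $(c_e\xi_e)_{e\in H}$. Then $\psi_o$ is a root. After changing all signs if necessary, $\psi_o\approx u_t$. Transfer each $\psi_e$ to $X$, and from there to $\psi'_e\in L(Y_s)$. Since $w_t\approx w_s$, we have $\psi'_o\approx u_s$. For all $e,e'\in H$, the law of $(\psi'_e,\psi'_{e'})$ is $\approx$ the law of $(\xi_e,\xi_{e'})$.

Now approximate the joint law of $u_s$ and $(\psi'_e)_{e\in H}$ by functions in $\cC_{s,c}$. We obtain $(\varphi_e)_{e\in H}$ in $\cC_{s,c}$ whose pairs have the same approximate laws, and $\varphi_o\approx\pm\xi_o$ by (b). By (a), there is a map $\iota$ from $H$ to the edges of $G_s$ with $\iota(o)=o$ and $\varphi_e\approx\pm\xi_{\iota(e)}$. The correlation of two edge variables is $1$, $1/2$ or $0$ according as the edges are equal, adjacent or disjoint. So for $c$ close enough to $1$, the map $\iota$ preserves each of these three relations.

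We claim that $\iota$ fixes $\{k-1,k\}$ for $1\le k\le n$. This is true for $k=1$. Suppose that it holds up to some $k<n$. The image of $\{k,k+1\}$ is adjacent to $\{k-1,k\}$, and it is disjoint from $\{k-2,k-1\}$ if $k\ge2$. Since the vertex $0$ has degree one, in either case this image contains $k$. It is not a pendant edge, because the image of $\{k+1,k+2\}$ meets it and misses $\{k-1,k\}$. This proves the claim. The two remaining edges of $H$ then go to two distinct edges at $n$, both different from $\{n-1,n\}$. Hence $n\in s$, a contradiction.
\end{proof}

\section{Applications}

In this section we prove Theorem \ref{thm:metric} and derive a dual formula for $\bbox$.

\subsection{The box metric on the space of pyramids}

\begin{proof}[Proof of Theorem \ref{thm:metric}]
Symmetry is clear, and lower semicontinuity was noted in Section \ref{sec:pre}. Theorem \ref{thm:main}(1) and the infimum formula for $\square$ give $\bbox(\cP_X,\cP_Y)=\square(X,Y)$. We have $\bbox(\cP,\cP)=0$ by definition. If $\bbox(\cP,\cQ)=0$, the families in Proposition \ref{prop:pair} agree almost surely, so $\cP=\cQ$.

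For the triangle inequality, apply Proposition \ref{prop:chain} to countable families representing $\cP_1,\cP_2,\cP_3$. Identify the index sets of $F^1$ and $F^3$ with that of $F^2$. The cubes are metrizable, so the gluing lemma gives a joint law under which $F^1,F^2$ are $\ep_{12}$-close and $F^2,F^3$ are $\ep_{23}$-close. Then $F^1$ and $F^3$ are $(\ep_{12}+\ep_{23})$-close. Proposition \ref{prop:lower} yields $\bbox(\cP_1,\cP_3)\le\ep_{12}+\ep_{23}$.

Let $(\cP_n)$ be a Cauchy sequence. A subsequence $\cP_{n_k}$ converges weakly to a pyramid $\cP$. By lower semicontinuity, $\bbox(\cP_n,\cP)\le\liminf_k\bbox(\cP_n,\cP_{n_k})$, and this tends to $0$ as $n\to\infty$. So $\bbox$ is complete.

Finally we construct geodesics, adapting the interpolation used for mm-spaces in \cite{KNS}. Take $f$ and $g$ from Proposition \ref{prop:pair}, and put $\ep:=\bbox(\cP,\cQ)$ and $\Omega_0:=\{\|f-g\|\le\ep/2\}$. Let $U$ be uniform on $[0,1)$ and independent of $(f,g)$. For $t\in[0,1]$ define
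\[
h^t:=\begin{cases}(1-t)f+tg&\text{on }\Omega_0,\\ g&\text{on }\{U<t\}\setminus\Omega_0,\\ f&\text{on }\{U\ge t\}\setminus\Omega_0.\end{cases}
\]
Then $h^0=f$ and $h^1=g$, and $h^s$ and $h^t$ are $|s-t|\ep$-close. By Proposition \ref{prop:lower}, $\bbox(\cP(h^s),\cP(h^t))\le|s-t|\ep$. The triangle inequality forces equality.
\end{proof}

\subsection{A dual formula}

\begin{cor}\label{cor:dual}
For any pyramids $\cP$ and $\cQ$ we have
\[
\bbox(\cP,\cQ)=\max_{\Theta}\bigl(\Theta(\cP)-\Theta(\cQ)\bigr),
\]
the maximum being over the weakly continuous functions $\Theta\colon\Pi\to\R$ such that $|\Theta(\cP_X)-\Theta(\cP_Y)|\le\square(X,Y)$ for all mm-spaces $X$ and $Y$.
\end{cor}

\begin{proof}
By \eqref{eq:def}, every such $\Theta$ satisfies $\Theta(\cP)-\Theta(\cQ)\le\bbox(\cP,\cQ)$. For the converse we use a theorem of Matou\v skov\'a \cite{M}: on a compact Hausdorff space with a lower semicontinuous metric, a continuous Lipschitz function on a closed subset has a continuous extension with the same Lipschitz constant. By Theorem \ref{thm:metric} this applies to $(\Pi,\bbox)$. Extend the function on $\{\cP,\cQ\}$ given by $\Theta(\cP):=\bbox(\cP,\cQ)$ and $\Theta(\cQ):=0$.
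\end{proof}

\begin{thebibliography}{99}

\bibitem{AES} L. Ambrosio, M. Erbar and G. Savar\'e, \emph{Optimal transport, Cheeger energies and contractivity of dynamic transport distances in extended spaces}, Nonlinear Anal. \textbf{137} (2016), 77--134.

\bibitem{EFHN} T. Eisner, B. Farkas, M. Haase and R. Nagel, \emph{Operator theoretic aspects of ergodic theory}, Graduate Texts in Mathematics, vol. 272, Springer, 2015.

\bibitem{GSV} N. Gigli, K. Suzuki and S. Vincini, \emph{Pyramids and extended metric measure spaces}, arXiv:2607.26626.

\bibitem{Gr} M. Gromov, \emph{Metric structures for Riemannian and non-Riemannian spaces}, Modern Birkh\"auser Classics, Birkh\"auser, 2007.

\bibitem{KNS} D. Kazukawa, H. Nakajima and T. Shioya, \emph{Topological aspects of the space of metric measure spaces}, arXiv:2304.06878.

\bibitem{M} E. Matou\v skov\'a, \emph{Extensions of continuous and Lipschitz functions}, Canad. Math. Bull. \textbf{43} (2000), 208--217.

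\bibitem{N} H. Nakajima, \emph{Box distance and observable distance via optimal transport}, arXiv:2204.04893.

\bibitem{NS} H. Nakajima and T. Shioya, \emph{Convergence of group actions in metric measure geometry}, arXiv:2104.00187.

\bibitem{Sh} T. Shioya, \emph{Metric measure geometry}, IRMA Lectures in Mathematics and Theoretical Physics, vol. 25, EMS Publishing House, 2016.

\bibitem{Y} S. Yokota, \emph{Geometry of geometric data set I}, arXiv:2603.23316.

\end{thebibliography}
\end{document}
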